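# Constructing Bounded Optimal Systems from Partial Rules

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent with a finite processor cannot always find the best action in time. The most its designer can do is give it the best program that the processor will run. Following Horvitz [7], Russell and Subramanian [14] call such a program *bounded optimal*. Their main theorem constructs an approximately bounded optimal production system from training episodes, under a fixed time cost, a fixed deadline or a stochastic deadline. It applies to *complete* rules, which recommend an action for every percept. Ordinary condition-action rules are *partial*: they may fail to match. Russell and Subramanian describe this case and leave it aside.

We extend their theorem to partial rules with arbitrarily correlated conditions, and determine the exact price of doing so. Fix $\sigma\ge1$. In polynomial time we construct a program that, on a machine $\sigma$ times as fast, secures the fraction $1-e^{-\sigma}$ of the quality of the bounded optimal program, up to learning error, at no greater time cost. On the original machine the fraction is $1-1/e$. The fraction is optimal for every $\sigma$ under standard complexity assumptions.

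The guarantee also holds instant by instant. The designer may prescribe a quality for every possible interruption time. If any program meets the prescription, ours meets the fraction $1-e^{-\sigma}$ of it *at all times simultaneously*.

Sequencing partial rules is a problem of submodular maximization. For equal match times the greedy method applies [12], and Asadpour et al. [2] obtain $1-1/e$ for more general ranking objectives. For unequal times, greedy sequencing has this guarantee at its own completion times [16], which the designer does not choose. For one known deadline, Khuller, Moss and Naor [10] and Sviridenko [17] obtain $1-1/e$, and Feldman and Kuhnle [6] study the effect of enlarging the budget.

For unequal times and a stochastic deadline, the earlier guarantees we know are much weaker. Kawase, Sumita and Fukunaga [9] obtain about $0.055$ in polynomial time and $1/4-o(1)$ in pseudo-polynomial time. Zhang, Tatti and Gionis [18] obtain a factor close to $1/4$ for a more general ranking problem. Additive objectives admit an approximation scheme [1]. These results concern an average over deadlines. Simultaneous guarantees of $1-1/e-\epsilon$ are known for a constant number of objectives under a matroid constraint [3]. Here the number of deadlines is unrestricted, the sequencing algorithm is deterministic, and no $\epsilon$ is lost from the ratio.

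We borrow three ideas: rounding the states of a dynamic program [8], analysing an archive of solutions by following greedy steps [13], and paying for an unfinished item by guessing a few valuable ones [10, 17]. The last idea appears to require a separate guess for every deadline. Our main technical contribution is to show that a constant number of guessed rules, held at any one time, serves all deadlines.

We first describe the architecture and the real-time regimes. We then give the construction algorithm, its guarantees and matching lower bounds, and finish with the main theorem, Theorem 5. Proofs are in the appendix.

## 2 Bounded Optimality and Machine Speed

Fix a machine and an environment. A program is bounded optimal if no other program for that machine earns a higher expected utility there.

A constructed program can fall short of this standard in two ways: it may earn less, or it may need a faster machine. The second measure underlies the asymptotic bounded optimality of [15]. We treat the two together. The benchmark always runs at speed 1, and our program runs at a fixed rational speed $\sigma\ge1$. Throughout,
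$$\alpha=1-e^{-\sigma}.$$

## 3 Constructing Programs from Partial Rules

### 3.1 Production systems

Each episode presents a percept drawn independently from a fixed distribution. A rule $r$ has a known positive integer match time $t_r$ and a quality $q_r\in[0,1]$. As in [14], one number describes the worth of a rule when it fires: if $r$ matches, its action has expected reward $q_r$, whichever other rules match. We assume nothing about the joint distribution of the matches.

An agent that has tried the rules in $A$ follows the best one that matched. Its expected quality is
$$f(A)=\mathbb E\big[\max\{q_r: r\in A,\ r\text{ matches}\}\big],$$
where an empty maximum is 0. For each percept the maximum is a monotone submodular function of $A$. Hence $f$ is monotone and submodular, with $f(\emptyset)=0$.

A *strategy* is a sequence of distinct rules, tried in order. We write $t(A)=\sum_{r\in A}t_r$, and apply set notation to strategies.

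**Definition 1** *Performance profile: $Q_s(t)=f(A)$, where $A$ is the longest prefix of $s$ with $t(A)\le t$.*

At speed $\sigma$, the quality available at time $t$ is $Q_s(\sigma t)$.

The dynamic program of [14] relies on trying rules in increasing order of quality. A small example shows that this fails for partial rules. Let $r_1$ be complete, with quality $0.5$ and time 2. Let $r_2$ have quality 1 and time 1, and match with probability $0.6$. If the deadline is 1 or 3 with equal probability, then $r_1r_2$ is worth $0.4$ and $r_2$ alone is worth $0.6$. The best strategy is $r_2r_1$, which is worth $(0.6+0.8)/2=0.7$.

### 3.2 Utility specification

**Definition 2** *Real-time regime: a random deadline $D$, independent of the percept and possibly infinite; a nondecreasing function $\mathrm{cost}$ of the running time; and a nonnegative, nondecreasing step function $g$, called the floor. The value of $s$ at speed $\sigma$ is*
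$$V_\sigma(s)=\mathbb E\,Q_s(\sigma D)-\mathrm{cost}(t(s)/\sigma).$$
*A strategy meets the floor if $Q_s(t)\ge g(t)$ for all $t$.*

The three regimes of [14] have $g=0$. A fixed time cost has $D=\infty$ and linear cost, while fixed and stochastic deadlines have zero cost. A floor expresses requirements that must hold whenever the interruption comes.

We assume that the steps of $g$ are listed explicitly and that the cost can be evaluated in polynomial time.

### 3.3 The construction algorithm

The architecture offers at most $n$ partial rules, given in advance. For each size $k\le n$ it also offers a class of complete rules with a common match time. A training episode reveals the percept, the deadline, and the reward in $[0,1]$ of one chosen action.

**procedure C**

1. Learn one complete rule of each size, and add the partial rules.
2. Estimate the qualities, the function $f$ and the distribution of $D$.
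3. Lower the floor by the estimation error, and run *sequence* on the estimates.
4. Return the listed strategy of highest estimated value.

The resulting program chooses among matched rules by estimated quality.

### 3.4 A dynamic programming algorithm

Procedure *sequence* has oracles for $f$ and for $S(\tau)=\Pr(\sigma D\ge\tau)$. Put $R(s)=\mathbb E\,Q_s(\sigma D)$. Let $sr$ denote $s$ followed by $r$, or $s$ itself if it already contains $r$. Then
$$R(sr)=R(s)+\big(f(sr)-f(s)\big)\,S(t(sr)).\tag{1}$$

The parameters are integers $K$ and $N$, a precision $\xi$, and a rational $\alpha'$ slightly above $\alpha$. The *bucket* of a positive number $v$ is $\lfloor\log_{1+\xi}v\rfloor$. Zero has its own bucket.

**Definition 3** *Signature: for a set $H$ of at most $K$ rules, the $H$-signature of $s$ consists of $H$, the set $H\cap s$, the bucket of $R(s)$, and the buckets of $f(s\cup X)$ for all $X\subseteq H$.*

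Call $s$ *admissible* if $Q_s(\sigma t)\ge\alpha'g(t)$ whenever $\sigma t<t(s)$.

**procedure sequence**

1. Store the empty strategy at level 0.
2. For $k=0,\dots,N-1$, form every admissible $sr$ with $s$ stored at level $k$. For each signature that occurs, store at level $k+1$ one of these strategies with least total time.
3. List all stored strategies that satisfy $Q_s(\sigma t)\ge\alpha'g(t)$ for every $t$.

### 3.5 Results for performance profiles

The algorithm may discard a strategy in favour of one made of quite different rules. We model this by a game.

The position is a set $A$, initially empty, and a clock, initially 0. In each round the player names a rule $r$ and a *watch list* $H$ of at most $K$ rules. The clock advances by $t_r$. An adversary then replaces $A$ by any set $A'$ such that
$$H\cap(A\cup\{r\})\subseteq A',\qquad (1+\xi)f(A'\cup X)\ge f(A\cup\{r\}\cup X)\quad\text{for all }X\subseteq H.$$
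Write $A_k$ and $\tau_k$ for the set and the clock after $k$ rounds.

**Lemma 1** *There are constants $K$ and $\chi>0$, depending only on $\sigma$, with the following property. Let $f$ be monotone and submodular on $n$ rules, with $f(\emptyset)=0$. For every strategy $s^*$, every $\zeta\in(0,1]$ and every $\xi>0$, the player can finish within $4n^4/\zeta^2$ rounds, with clock at most $\sigma t(s^*)$, so that*
$$(1+\zeta)(1+\xi)^kf(A_k)\ge(\alpha+\chi/n)\,Q_{s^*}(t)$$
*whenever $\sigma t<\tau_{k+1}$, and for all $t$ when $k$ is the last round.*

The surplus $\chi/n$ pays for all the rounding.

**Theorem 1** *Fix $\sigma\ge1$, and let $f$ be any monotone submodular function with $f(\emptyset)=0$. With suitable parameters, procedure sequence runs deterministically in time polynomial in the number of rules and in the bit length of the data and oracle values. Every listed strategy satisfies*
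$$Q_s(\sigma t)\ge\alpha\,g(t)\quad\text{for all }t.$$
*For every $s^*$ that meets the floor, some listed strategy also satisfies*
$$t(s)\le\sigma t(s^*),\qquad \mathbb E\,Q_s(\sigma D)\ge\alpha\,\mathbb E\,Q_{s^*}(D).$$

Thus an empty list proves that the floor cannot be met. The theorem is also useful when no deadline distribution is available. By trying multiples of $g$ spaced by a factor $1+\zeta$, we approximate the best worst-case ratio $\min_{t:g(t)>0}Q_s(t)/g(t)$ within $\alpha/(1+\zeta)$.

For complete rules no watch list is needed. The possibility of a fully polynomial scheme in this case is noted in [15]. We include the version that we use.

**Theorem 2** *Suppose all rules are complete and $\sigma=1$. For $\zeta\in(0,1/2]$, Theorem 1 holds with factor 1 for the floor and factor $e^{-4\zeta}$ for the expectation, in time that is also polynomial in $1/\zeta$.*

### 3.6 Results on hardness

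Neither loss can be removed. The first statement follows from Feige's argument [5] relating coverage to set cover.

**Theorem 3** *Unless P = NP, for no fixed $\sigma\ge1$ does a polynomial-time algorithm achieve a constant factor larger than $1-e^{-\sigma}$. This holds even for a fixed deadline, unit times and qualities, and a uniform distribution on explicitly listed percepts.*

**Theorem 4** *Finding an optimal strategy of complete rules is NP-hard, even when the deadline is uniform on an explicitly listed set.*

### 3.7 Learning the program

We make the same assumption about learning as [14]. With probability at least $1-\delta$, the learner returns for every size a complete rule whose quality is within $\epsilon$ of the best of that size. Its time and number of episodes are polynomial in $n$, $1/\epsilon$ and $1/\delta$. The main theorem follows.

**Theorem 5** *Fix $\sigma\ge1$ and let $\alpha=1-e^{-\sigma}$. Consider the architecture above, in any episodic environment and any regime whose floor can be met. With probability at least $1-\delta-\delta_q$, procedure C returns a program $l$ with both of the following properties at speed $\sigma$.*

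1. *At every time $t$, its expected quality is at least $\alpha g(t)-\epsilon-2\epsilon_q$.*
2. *For every strategy $s^*$ of the architecture that meets the floor,*
$$V_\sigma(l)>\alpha\,\mathbb E\,Q_{s^*}(D)-\mathrm{cost}(t(s^*))-\epsilon-2\epsilon_q.$$

*If there are no partial rules, both statements hold at speed 1 with $\alpha$ replaced by 1. The deadline distribution need not be known. The number of episodes is polynomial in $n,1/\epsilon,1/\epsilon_q,1/\delta,1/\delta_q$. The computation time is polynomial in these quantities and the bit length of the data.*

With no partial rules and $g=0$, this is Theorem 5 of [14], with the sum of the match times replaced by its logarithm in the time bound. With partial rules, any fixed speed $\sigma\ge\ln(1/\zeta)$ brings the program within $\zeta+\epsilon+2\epsilon_q$ of bounded optimality. Episodes of the instances in Theorem 3 can be simulated, so a larger constant than $\alpha$ in Theorem 5 would imply NP $\subseteq$ BPP.

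## 4 Summary

Approximately bounded optimal production systems can be constructed from partial rules. Speed $\sigma$ buys the fraction $1-e^{-\sigma}$ of any attainable performance profile, at all times at once. This is the same limit that applies to a single known deadline.

The result is theoretical: the exponent of the polynomial is a very large constant depending on $\sigma$. As in [14], programs try their rules in a fixed order and each rule has a single quality. We have also taken the partial rules as given and the deadline as independent of the percept. Practical algorithms, branching programs and percept-dependent deadlines are not treated here.

## 6 Appendix: Proofs of Theorems

Sections 6.1–6.5 prove Lemma 1. The player, who knows $s^*$, copies its most valuable rules and imitates the others greedily. At most times this leaves a constant surplus, which covers the loss of an unfinished rule. The remaining times fall into widely separated windows. Before each window, the player runs a constant number of extra rules to create the surplus it needs.

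### 6.1 Values and the potential

Put
$$\omega=e^{-\sigma},\qquad\kappa=\omega(1+\omega/2),\qquad\theta=\omega(1+\omega),\qquad\Lambda=8/\omega,$$
so that $\omega<\kappa<\theta<1$. Choose $w>0$ sufficiently small in terms of $\sigma$. Then choose $\eta\le w$, the reciprocal of an integer, sufficiently small in terms of $\sigma$ and $w$. Set
$$\lambda=\eta^3,\qquad\gamma=\eta^4,\qquad\nu=\eta^8,\qquad c=\eta^{-10},\qquad\beta=\eta^{16}.$$
In Sections 6.1–6.5, constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\sigma$.

Delete from $s^*$ the rules whose marginal contribution is zero. This can only raise its profile. Call the remaining rules $r_1,r_2,\dots$. The player names only these. Define the *value* of $r_i$ by
$$a_{r_i}=\frac{f(r_1\dots r_i)-f(r_1\dots r_{i-1})}{1+\zeta},$$
and let $a(X)=\sum_{r\in X}a_r$. After $k$ rounds, write $\tilde f=(1+\xi)^kf$. Submodularity gives
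$$\tilde f(X)\ge(1+\zeta)a(X)\qquad(X\subseteq s^*).\tag{2}$$

Call $\tilde f(A)$ the *score*. It never decreases. The player maintains a *potential* $u\ge0$, initially 0, such that
$$\tilde f(A\cup X)\ge u+(1-\eta)a(X)\qquad\text{for all }X\subseteq H.\tag{3}$$
The adversary's move preserves (3), because $\tilde f$ gains a factor $1+\xi$ in each round.

**Lemma 2** *Suppose (3) holds, $L\subseteq s^*$ is disjoint from $H$, and $a(L)>u$. Then there are $r\in L$ and a gain $b$ with*
$$\zeta a(L)/n\le b\le2a_r,\qquad b/t_r\ge(a(L)-u)/t(L),$$
*such that (3) holds for $A\cup\{r\}$ and $u+b$.*

**Proof:** Let
$$\Phi(Y)=\min_{X\subseteq H}\big[\tilde f(A\cup Y\cup X)-(1-\eta)a(X)\big]-u.$$
By (3) and monotonicity, $\Phi\ge0$. We use the standard fact that partial minimization preserves submodularity. If $X_1,X_2$ are minimizers for $Y_1,Y_2$, then substituting $X_1\cup X_2$ and $X_1\cap X_2$ shows that
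$$\Phi(Y_1\cup Y_2)+\Phi(Y_1\cap Y_2)\le\Phi(Y_1)+\Phi(Y_2).$$
In particular $\Phi$ is subadditive. By (2), $\Phi(Y)\ge(1+\zeta)a(Y)-u$ for $Y\subseteq L$.

Put $b_r=\min\{\Phi(\{r\}),(1+\zeta)a_r\}$, and let $Y$ consist of the $r\in L$ for which the first term is smaller. Then $\sum_{r\in Y}b_r\ge(1+\zeta)a(Y)-u$, also when $Y$ is empty. Hence $\sum_{r\in L}b_r\ge(1+\zeta)a(L)-u$.

Discard the terms below $\zeta a(L)/n$. The rest sum to at least $a(L)-u>0$, so one of them has the required ratio to $t_r$. ∎

### 6.2 Anchors and windows

Play proceeds in *stages*, one for each $r_i$. Let $M_i=a(r_1\dots r_i)$, with $M_0=0$. Call $r_i$ *heavy* if $a_{r_i}\ge\beta M_i$, and *light* otherwise. We use the following notation.

- $I(p,y)$ is the set of light rules $r_i$ with $p<i\le y$.
- $F_y=a(I(0,y))$ and $x_y=t(I(0,y))$ are the light value and light time.
- $h_y=M_y-F_y$ is the heavy value.
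- $y^-$ is the last stage $p\ge0$ with $M_p\le\lambda M_y$, and $T_y=x_y-x_{y^-}$.

A stage $y\ge1$ is *tight* if $h_y\le\eta M_y$ (which implies $T_y>0$) and there is a set $Z$ of at most $c$ rules such that
$$a(L)\le M_y\big(1-\theta+\eta+\theta\,t(L)/T_y\big)\tag{4}$$
for every set $L$ of light rules that lie outside $Z$ and have values at most $\nu M_y$. The set $L$ may include rules later than $r_y$.

Select *anchors* as follows, starting from $p=0$. The next anchor $d$ is the first tight stage with $\lambda M_d\ge M_p$. Its *window* consists of the stages $y\ge d$ with
$$x_y\le x_d+wT_d\qquad\text{and}\qquad M_y\le\Lambda M_d.$$
Let $d^+$ be the last stage of the window, and repeat with $p=d^+$. If $d'$ is the anchor before $d$, then $d'^+\le d^-$. For the first anchor we put $d'=d'^+=0$.

Let $\rho_d=M_d/T_d$, and call $r$ *dense* for $d$ if $a_r/t_r\ge\kappa\rho_d$. Consider the dense rules of $I(0,d^+)$ whose values exceed $\nu M_{d'}$. Let $G_d$ consist of the $c$ most valuable of them, or of all of them if there are fewer. Put
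$$\mu_d=\begin{cases}\min_{r\in G_d}a_r&\text{if }|G_d|=c,\\ \nu M_{d'}&\text{otherwise.}\end{cases}$$
Every dense rule of $I(0,d^+)\setminus G_d$ has value at most $\mu_d$. Since every rule of $I(0,d^+)$ has value at most $\beta\Lambda M_d\le\nu M_d$, the sets $G_d$ are disjoint, and
$$\nu M_{d'}\le\mu_d\le\nu M_d,\qquad a(G_d)\le\gamma M_d,\qquad t(G_d)\le\gamma T_d.\tag{5}$$

**Lemma 3** *Let $L_d$ be the set of dense rules in $I(d^-,d)\setminus G_d$. Then*
$$a(L_d)\ge(1-O(\eta))M_d,\qquad t(L_d)\ge(1-O(\eta))T_d,\qquad F_{d^+}\le(1+O(w))M_d.$$

**Proof:** Any $c$ rules of $I(0,d^+)$ have total value at most $\eta M_d$. So (4) at $d$, with $2\eta$ in place of $\eta$, holds for every subset of $I(0,d^+)$. Applying it to $I(d^-,d^+)$ gives the last claim.

Suppose the non-dense rules of $I(d^-,d)$ take time $vT_d$. The dense ones take time $(1-v)T_d$ and have value at least $(1-2\eta-\kappa v)M_d$. Hence $1-2\eta-\kappa v\le1+2\eta-\theta v$, and so $v=O(\eta)$. Now remove $G_d$ and use (5). ∎

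### 6.3 The player's plan

For each anchor reserve the interval $J_d=[x_d-t(G_d)/\sigma,\;x_d]$ of light time. By (5), it lies in the last $\gamma$-fraction of $[x_{d^-},x_d]$. These intervals are therefore disjoint. The *allowance* $B_i$ is $\sigma$ times the length of $[0,x_i]\setminus\bigcup_dJ_d$.

If $d'^+\le p\le d^-$ and $p\le y\le d^+$, only $J_d$ can overlap $[x_p,x_y]$ in positive length. Thus
$$B_y-B_p\ge(1-\gamma)\sigma(x_y-x_p),\tag{6}$$
$$B_y-B_p=\sigma(x_y-x_p)-t(G_d)\qquad\text{if also }y\ge d.\tag{7}$$
Inequality (6) also holds when no anchor comes after $p$.

In stage $i$ the player does the following.

1. Set the watch list to those rules of value at most $M_i/(\eta\lambda)$ that are either heavy rules $r_j$ with $h_j>\eta h_i$, or members of some $G_d$ with $d^+\ge i$.
2. If $r_i$ is heavy, play it. If $i$ is an anchor, play every rule of $G_i$.
3. Let $m_i=\mu_d$ if $i$ is in the window of $d$, and $m_i=\gamma M_i$ if $i$ is in no window. The *pool* consists of all unwatched light rules of value at most $m_i$. Repeat the following *greedy move*.
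   - Choose a nonempty subset $L$ of the pool that maximizes $(a(L)-u)/t(L)$. Stop if there is none, or if the maximum is not positive.
   - Take $r$ and $b$ from Lemma 2. If playing $r$ would bring the total time of all greedy moves in the game above $B_i$, reject the move and stop.
   - Otherwise play $r$ and add $b$ to $u$.
4. Replace $u$ by $\min\{u,M_i/\lambda\}$, and call the result $u_i$.

Call stage $i$ *capped* if $u_i=M_i/\lambda$. Stage 0 is capped, and the $u_i$ are nondecreasing. We check that the plan is legal.

*Invariant.* A rule $r$ can enter the watch list at stage $i$ only if $a_r>M_{i-1}/(\eta\lambda)$, and then $\eta a_r\ge u_{i-1}$. For every $X$ containing such a rule, (3) follows from (2). Removing watched rules, playing rules and lowering $u$ all preserve (3).

*Size of the watch list.* Each heavy rule multiplies both $h$ and $M$ by at least $1/(1-\beta)$. Watched heavy rules $r_j$ with $j\le i$ have $\eta h_i<h_j\le h_i$. Those with $j>i$ have $M_i<M_j\le M_i/(\beta\eta\lambda)$. Both groups therefore have bounded size.

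Let $d_1<d_2<\cdots$ be the anchors with $d^+\ge i$. Then $M_{d_1}\ge M_i/\Lambda$ and $M_{d_{j+1}}\ge M_{d_j}/\lambda$. Members of $G_{d_{j+1}}$ have values above $\nu M_{d_j}$, so only boundedly many of these sets contribute. This gives a bound $K$ depending only on $\sigma$.

*Clock.* At the end of stage $y$, the greedy moves and the sets $G_d$ have together used at most $\sigma x_y$. Adding the heavy rules, the clock is at most $\sigma t(r_1\dots r_y)$.

*Number of rounds.* A greedy play of $r$ gains at least $\zeta a_r/n$ and starts from $u<a(L)\le2na_r/\zeta$. So $r$ is played greedily at most $2n^2/\zeta^2+1$ times per stage. There are at most $n$ other rounds, for a total of at most $4n^4/\zeta^2$.

We record two further consequences of the plan. First, a played rule stays in $A$ while it is watched, and the heavy rules dropped by stage $y$ have total value at most $\eta h_y$. Apply (3) with $X=H\cap A$, and note that $(1-\eta)^2\ge\alpha+\omega/2$. At the end of stage $y$,
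$$\text{score}\ge u_y+(\alpha+\omega/2)h_y+(1-\eta)a(G_d),\tag{8}$$
where the last term is present only if $y$ is in the window of $d$.

Second, let $d$ be the first anchor with $d^+\ge i$. The sets of later anchors contain only values above $\nu M_d$. Hence:

**(P)** The pool of stage $i$ contains every light rule outside $G_d$ of value at most $\min\{m_i,\nu M_d\}$. If there is no such anchor, it contains every light rule of value at most $m_i$.

### 6.4 Progress of the greedy moves

**Lemma 4** *Let $p<y$, and suppose no stage in $(p,y]$ is capped. Call a set available if it lies in the pool at all these stages. Let $\varphi$ be positive and nonincreasing on $[0,U)$. Suppose that for each $u\in[0,U)$ some nonempty available $L$ has $(a(L)-u)/t(L)\ge\varphi(u)$. If $u_p\ge U$ or $\int_{u_p}^Udu/\varphi(u)\le B_y-B_p$, then $u_y\ge U-2m_y$.*

*In particular, if $L$ is available, $z\ge0$ and $z\,t(L)\le B_y-B_p$, then*
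$$u_y\ge e^{-z}u_p+(1-e^{-z})a(L)-2m_y.\tag{9}$$

**Proof:** Suppose $u_y<U-2m_y$. In these stages $u$ changes only through greedy gains. Stage $y$ must have ended with a rejected move, whose gain was at most $2m_y$. Each move, including the rejected one, takes time at most
$$b/\varphi(u)\le\int_u^{u+b}dv/\varphi(v).$$
Their total time is thus at most $B_y-B_p$. Earlier greedy moves took at most $B_p$, so the last move would have been accepted, a contradiction.

Inequality (9) is immediate if $a(L)\le u_p$. Otherwise take $\varphi(u)=(a(L)-u)/t(L)$ and $U=e^{-z}u_p+(1-e^{-z})a(L)$. ∎

We shall use (9) together with the identity
$$e^{-z}u+(1-e^{-z})a=(1-e^{-z-z_0})a+e^{-z}\big[u-(1-e^{-z_0})a\big].\tag{10}$$
The next lemma says that the player leaves each window with a head start, measured by the bracket in (10).

**Lemma 5** *There is $\psi>0$, depending only on $\sigma$ and $w$, with the following property. Let $d$ be an anchor and $\ell=x_{d^+}-x_{d^-}$. Let $L$ be a set of light rules, each of value at most $\min\{\nu M_d,\eta a(L)/c\}$. If $T\ge\max\{t(L),(1+w)T_d\}$, then*
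$$u_{d^+}-(1-e^{-\sigma\ell/T})a(L)\ge\psi M_d.$$

**Proof:** For $1\le x\le1+w$ and $v\ge1$, put
$$\Psi(x,v)=(1-\theta+\theta v)(1-e^{-\sigma x/v}).$$
Fix $x$ and use the variable $z=\sigma x/v\le\sigma x$. Since $(e^z-1-z)/z^2$ is increasing,
$$e^z\frac{d\Psi}{dz}=1-\theta-\theta\sigma x\,\frac{e^z-1-z}{z^2}\ \ge\ 1-\theta\,\frac{e^{\sigma x}-1}{\sigma x}.$$
At $x=1$ the right side is $1-(1-\omega^2)/\sigma>0$. For small $w$ it is positive on all of $[1,1+w]$, so $\Psi$ is strictly decreasing in $v$. By compactness there is $\psi>0$ such that $\Psi(x,1)-\Psi(x,v)\ge2\psi$ whenever $v\ge1+w$.

Take $x=\ell/T_d$ and $v=T/T_d$. We claim that
$$u_{d^+}\ge(\Psi(x,1)-O(\eta))M_d.$$
If a stage in $(d^-,d^+]$ is capped, then $u_{d^+}\ge M_d$. Otherwise $L_d$ is available in these stages by (P), since $\mu_d\le\nu M_d\le\gamma\lambda M_d$. The claim then follows from (6), Lemma 3, and (9) with $z=(1-\gamma)\sigma x$.

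Finally, removing $Z$ costs $L$ at most an $\eta$-fraction of its value. So (4) gives $a(L)\le(1+3\eta)(1-\theta+\theta v)M_d$. Since $\Psi\le1$, the subtracted term in the lemma is at most $(\Psi(x,v)+3\eta)M_d$. The difference is at least $(2\psi-O(\eta))M_d\ge\psi M_d$. ∎

### 6.5 Every stage has a surplus

The *surplus* of stage $y$ is the score at its end minus $\alpha M_y$.

**Lemma 6** *A stage $y\ge1$ outside all windows has surplus at least $\chi_1M_y$, where $\chi_1>0$ depends only on $\sigma$, $w$ and $\eta$.*

**Proof:** Write $M=M_y$. Let $d'$ be the last anchor before $y$, with $d'=d'^+=0$ if there is none. Let $G=G_d$ for the next anchor $d$, or $G=\emptyset$ if there is none. Put $p=\max\{d'^+,y^-\}$.

Every stage $i\in(p,y]$ has $M_i>\lambda M$. If one of them is capped, the score is at least $M$ and we are done. Assume none is. These stages have $m_i>\gamma\lambda M\ge\nu M$, so by (P) all light rules outside $G$ of value at most $\nu M$ are available. Inequality (6) applies, because $p\le d^-$ when $d$ exists.

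Rules of $I(0,y)$ have values at most $\beta M$, so any $c$ of them total at most $\gamma M$. Apply (9) to $I(p,y)\setminus G$ with $z=(1-\gamma)\sigma$. Together with (8), this gives
$$\text{surplus}\ge(\omega/2)h_y-F_p-O(\gamma)M.\tag{11}$$

*Case 1: $M_{d'^+}\le\lambda M$.* Then $p=y^-$ and $F_p\le\lambda M$. If $h_y>\eta M$, (11) suffices.

Suppose $h_y\le\eta M$. Stage $y$ is not tight, since otherwise it would be the next anchor. Taking $Z=G$, we obtain an available set $L'$ that violates (4). It satisfies
$$(a(L')-u)/t(L')\ge\theta M/T_y\qquad\text{for }u\le(1-\theta+\eta)M.$$
Let $L=I(p,y)\setminus G$ and $a=a(L)$. Then $t(L)\le T_y$ and $M/2\le F_y-2\lambda M\le a\le M$. The sets $L$ and $L'$ justify the nonincreasing rate
$$\varphi(u)=\begin{cases}\theta a/T_y&\text{if }(1-\theta)a\le u\le(1-\theta+\eta)a,\\ (a-u)/T_y&\text{otherwise.}\end{cases}$$
Take $U=(1-e^{-\sigma-\eta^2/3})a$, which exceeds $(1-\theta+\eta)a$. Then
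$$\frac1{T_y}\int_0^U\frac{du}{\varphi(u)}=\sigma+\frac{\eta^2}3+\frac\eta\theta+\ln\Big(1-\frac\eta\theta\Big)\le\sigma-\frac{\eta^2}6\le(1-\gamma)\sigma.$$
Lemma 4 gives $u_y\ge U-2\gamma M\ge\alpha F_y+\Omega(\eta^2)M$. Now use (8).

*Case 2: $M_{d'^+}>\lambda M$.* Then $p=d'^+$ and $M\le\Lambda M_{d'}/\lambda$. In particular $\gamma M=O(\eta)M_{d'}$, and every rule of $I(0,y)$ has value $O(\eta^{13})M_{d'}$. It suffices to obtain a surplus proportional to $M_{d'}$.

Suppose first that $x_y\le x_{d'}+wT_{d'}$. Tightness of $d'$, applied to $I(d'^-,y)\setminus Z$, gives $F_y\le2M_{d'}$. Since $y$ is outside the window, $M>\Lambda M_{d'}$. Hence $(\omega/2)h_y\ge3M_{d'}$, and (11) gives a surplus of at least $M_{d'}/2$.

Otherwise $T=x_y-x_{d'^-}$ exceeds $(1+w)T_{d'}$. Let $L=I(d'^-,y)\setminus G$ and $\ell=x_p-x_{d'^-}$. We have $t(L)\le T$ and $a(L)\ge F_y-O(\eta)M_{d'}\ge M_{d'}/2$, so Lemma 5 applies to $d'$.

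Put $z=\sigma(1-\ell/T)$. By (6) we may use (9) with $(1-\gamma)z$, and replacing this by $z$ costs $O(\gamma)M$. Identity (10) with $z_0=\sigma\ell/T$ now gives
$$u_y\ge\alpha a(L)+\omega\psi M_{d'}-O(\gamma)M\ge\alpha F_y+\omega\psi M_{d'}/2.$$
Again (8) finishes the proof. ∎

**Lemma 7** *A stage $y$ in the window of an anchor $d$ has surplus at least $\omega M_y/(2\Lambda n)$.*

**Proof:** Write $M,T,\rho,G,\mu$ for $M_d,T_d,\rho_d,G_d,\mu_d$. Recall that $M_y\le\Lambda M$. If a stage in $(d^-,y]$ is capped, then $u_y\ge M$. By Lemma 3 and (8), the surplus is then at least $\omega M/2$. Assume that no such stage is capped.

Let $p$ be the last stage at or before $d^-$ that is capped, or equals $d'^+$, or satisfies $\gamma M_p<\mu$. Then $p\ge d'^+$. No stage in $(p,y]$ is capped, and each has $m_i\ge\mu$. For $i>d^-$ this uses $\mu\le\gamma\lambda M$. By (P), all dense rules of $I(0,d^+)\setminus G$ are available.

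We choose an *origin* $o$. If $p$ is capped or $|G|=c$, let $o=p$. In the remaining case $\mu=\nu M_{d'}\le\gamma M_p$, so $p=d'^+$. Also $p\ne0$, since $p$ is not capped. In this case let $o=d'^-$.

Partition $I(o,y)$ into its members $G_{\rm in}$ of $G$, its other dense rules $L$, and its non-dense rules $Y$. Put $G_{\rm out}=G\setminus G_{\rm in}$. We have $L\supseteq L_d$, and the dense rules of $I(o,d^-)$ take time at most $\lambda T/\kappa$. Lemma 3 therefore gives
$$a(L)=(1+O(w))M,\qquad t(L)=(1+O(w))T,\qquad a(Y)=O(w)M.\tag{12}$$
In particular $n\mu\ge a(L)\ge M/2$. It is thus enough to show that the surplus is at least $\mu$.

Put $z_0=\sigma(x_p-x_o)/t(L)$ and $\Delta=u_p-(1-e^{-z_0})a(L)$. If $o=p$, then $z_0=0$ and $\Delta=u_p$.

If $o=d'^-$, the rules of $L$ have values at most $\nu M_{d'}$, and also at most $\beta\Lambda M\le\eta a(L)/c$. Since $a(L)\ge M_{d'}/(2\lambda)$, tightness of $d'$ forces $t(L)\ge T_{d'}/(3\lambda)$. Hence $z_0=O(\lambda)$, and Lemma 5, with time parameter $t(L)$, gives $\Delta\ge\psi M_{d'}$.

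Now define
$$v^*=\frac{a(Y)}{\kappa\rho}-t(G_{\rm out}),\qquad z=\sigma+\frac{v^*}{t(L)}-z_0.$$
By (5) and (12), $z=\sigma+O(w)$, so $z\ge0$ and $e^{-z}\ge\omega/2$. We also have $a(Y)/(\kappa\rho)\le t(Y)$ and $x_y-x_o=t(L)+t(Y)+t(G_{\rm in})$. Since $\sigma\ge1$, equation (7) shows that $z\,t(L)\le B_y-B_p$. From (9) and (10),
$$u_y\ge E(v^*)+\frac\omega2\Delta-2\mu,\qquad\text{where }E(v)=a(L)\big(1-e^{-\sigma-v/t(L)}\big).$$

For $v$ between $-t(G_{\rm out})$ and $a(Y)/(\kappa\rho)$, (12) gives $E'(v)=(1+O(w))\omega\rho$. The rules of $G_{\rm out}$ are dense, so $t(G_{\rm out})\le a(G_{\rm out})/(\kappa\rho)$. Therefore
$$E(v^*)\ge\alpha a(L)+(1-O(w))\frac\omega\kappa a(Y)-(1+O(w))\frac\omega\kappa a(G_{\rm out}).$$
The ratio $\omega/\kappa=1/(1+\omega/2)$ lies strictly between $\alpha$ and $1-\omega/4$. For small $w$ it follows that
$$E(v^*)\ge\alpha\big(a(L)+a(Y)\big)-(1-\omega/4)a(G_{\rm out}).$$
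Substitute this in (8) and use $a(L)+a(Y)+a(G_{\rm in})=F_y-F_o$. We obtain
$$\text{surplus}\ge\frac\omega5a(G)+\frac\omega2\Delta-M_o-2\mu.\tag{13}$$

The right side is at least $\mu$ in each of the three cases.

- *$p$ is capped.* Then $\frac\omega2\Delta-M_o=(\frac\omega{2\lambda}-1)M_p\ge M_{d'}$. Either $a(G)\ge c\mu$ or $M_{d'}=\mu/\nu$, and either suffices.
- *$p$ is not capped and $|G|=c$.* By the choice of $p$ and (5), $M_o\le\max\{\Lambda M_{d'},\mu/\gamma\}\le\Lambda\eta^{-8}\mu$. On the other hand, $a(G)\ge\eta^{-10}\mu$ and $\Delta\ge0$.
- *$p$ is not capped and $|G|<c$.* Then $\Delta\ge\psi M_{d'}$, while $M_o\le\lambda M_{d'}$ and $\mu=\nu M_{d'}$. ∎

**Proof of Lemma 1:** By Lemmas 6 and 7, there is a rational $\chi\in(0,\omega]$, depending only on $\sigma$, such that every stage $y$ ends with score at least $(\alpha+\chi/n)M_y$.

Suppose $s^*$ has completed exactly $y$ rules at time $t$. Then $Q_{s^*}(t)=(1+\zeta)M_y$, and stage $y$ ends with clock at most $\sigma t$. If $\sigma t<\tau_{k+1}$, or if $k$ is the last round, all rounds of that stage are among the first $k$. The score never decreases, which gives the inequality. The other claims were checked in Section 6.3. ∎

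### 6.6 The dynamic program

**Proof of Theorem 1:** Take $K$ and $\chi$ from Lemma 1. Put
$$\zeta=\chi/(12n),\qquad N=\lceil4n^4/\zeta^2\rceil,\qquad\xi=\zeta/N,$$
and choose a rational $\alpha'\in[\alpha,\alpha+\chi/(2n)]$. Then $(1+\xi)^N\le e^\zeta$ and $(\alpha+\chi/n)e^{-6\zeta}\ge\alpha'$.

The logarithms of the positive values of $f$ and $R$ are polynomially bounded in the bit length. So there are polynomially many buckets and, as $K$ is constant, polynomially many signatures. This proves the time bound. Step 3 of the procedure ensures the claim about the floor.

Let $s^*$ meet the floor. We play the game of Lemma 1 with the table as adversary. The position after round $k$ will be a strategy $s_k$ stored at level $k$, with $t(s_k)\le\tau_k$. Put $f_k=f(s_k)$.

Suppose the player next names $r$ and $H$. Lemma 1 gives
$$f_k\ge(\alpha+\chi/n)e^{-2\zeta}Q_{s^*}(t)\ge\alpha'g(t)\qquad\text{whenever }\sigma t<\tau_{k+1}.\tag{14}$$
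Since $s_k$ is admissible and $t(s_kr)\le\tau_{k+1}$, the strategy $s_kr$ is admissible. Let $s_{k+1}$ be the strategy stored for its $H$-signature. This is a legal move for the adversary, and $t(s_{k+1})\le\tau_{k+1}$.

At the last round $m$, (14) holds for all $t$. So $s_m$ is listed, and $t(s_m)\le\sigma t(s^*)$.

It remains to bound $R(s_m)$. Equality of signatures gives $R(s_{k+1})\ge R(s_kr)/(1+\xi)$ and $f_{k+1}\le(1+\xi)f(s_kr)$. Also $f(s_kr)S(\tau_{k+1})\le R(s_kr)$. With (1), these imply
$$R(s_{k+1})\ge R(s_k)+(f_{k+1}-f_k)S(\tau_{k+1})-2\xi R(s_kr).$$
Since $R$ falls by at most a factor $1+\xi$ per round, $R(s_kr)\le e^\zeta R(s_m)$. Sum over $k$, put $S(\tau_{m+1})=0$, and apply (14):
$$(1+2\zeta e^\zeta)R(s_m)\ \ge\ \sum_{k=0}^mf_k\big(S(\tau_k)-S(\tau_{k+1})\big)\ \ge\ (\alpha+\chi/n)e^{-2\zeta}\,\mathbb E\,Q_{s^*}(D).$$
As $1+2\zeta e^\zeta\le e^{4\zeta}$, we obtain $R(s_m)\ge\alpha\,\mathbb E\,Q_{s^*}(D)$. ∎

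**Proof of Theorem 2:** Take $K=0$, $N=n$, $\xi=\zeta/n$ and $\alpha'=1$. Now $f$ takes at most $n+1$ values, so we record it exactly in the signature. The player names the rules of $s^*$ in order. Since $f(sr)=\max\{f(s),q_r\}$, the number $f_k$ equals the quality of the first $k$ rules of $s^*$. Thus (14) holds with factor 1, and the rest of the preceding proof loses only the factor $e^{4\zeta}$. ∎

### 6.7 Hardness

**Proof of Theorem 3:** For every constant $a>0$, it is NP-hard to approximate set cover on $m$ elements within $(1-a)\ln m$ [4].

Suppose an algorithm achieves the factor $1-e^{-\sigma'}$ for some $\sigma'>\sigma$. Given a set cover instance, try each value $k$ for the size of an optimal cover. Let the percept be uniform on the elements not yet covered. Make each set a rule of time and quality 1 that matches its members, and let the deadline be $k$.

For the correct $k$, the optimal value is 1. The algorithm therefore returns at most $\sigma k$ sets that leave at most an $e^{-\sigma'}$-fraction of these elements uncovered. Repeating gives a cover of size at most $\sigma k(1+(\ln m)/\sigma')$. Since $\sigma/\sigma'<1$, this implies P = NP. ∎

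**Proof of Theorem 4:** Take a subset sum instance with positive integers $b_1,\dots,b_m$, total $W$ and target $B\le W$. Put $\Gamma=2W+1$ and $P_i=\sum_{j=1}^i3^jW$.

For $i\le m+1$, level $i$ has a rule of time $3^iW$ and quality $i\Gamma$. For $i\le m$, it also has a slower rule of time $3^iW+b_i$ and quality $i\Gamma+b_i$. Dividing all qualities by $(m+1)\Gamma$ puts them in $[0,1]$. The deadline is uniform on $D_i=P_i+W$ for $i\le m$ and $D_{m+1}=P_{m+1}+B$. We claim that
$$\sum_{i=1}^{m+1}Q_s(D_i)\ge\Gamma\sum_{i=1}^{m+1}i+B$$
for some $s$ if and only if some subset sums to $B$.

Given such a subset, run one rule per level in order, using the slower rule at the levels in the subset. This attains the bound.

Conversely, suppose $s$ attains the bound. For $i\le m$ we have $D_i<3^{i+1}W$, so no rule above level $i$ finishes by $D_i$. If for some $i$ no rule of level $i$ finishes by $D_i$, the sum is at most $\Gamma\sum i-\Gamma+2W$, which is too small.

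Let $I$ be the set of levels $i$ whose slower rule finishes by $D_i$. The sum equals $\Gamma\sum i+\sum_{i\in I}b_i$, so $\sum_{i\in I}b_i\ge B$. These rules, and a rule from every other level, all finish by $D_{m+1}$. Hence $\sum_{i\in I}b_i\le B$. ∎

### 6.8 The main theorem

**Proof of Theorem 5:** Condition on the success of the learner, and put $\iota=\epsilon_q/10$. There are at most $2n$ rules. Using fresh episodes, polynomially many in $n$, $1/\iota$ and $\log(1/\delta_q)$, we obtain all of the following with probability at least $1-\delta_q$.

1. Every rule has an estimate $\hat q_r\in[0,1]$, and $|\hat q_r-q_r|\le\iota$ for each rule that matches with probability at least $\iota/(2n)$. This follows from the Chernoff and Hoeffding bounds, using a separate batch of episodes for each rule.
2. Let $\hat f(A)$ be the average, over a further sample of percepts, of the largest $\hat q_r$ among matching rules of $A$. For every $A$, it is within $\iota$ of its expectation. This follows from Hoeffding's bound and a union bound over $2^{2n}$ sets.
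3. The empirical deadline distribution function is uniformly within $\iota$ of the true one. For $m$ samples this fails with probability at most $2e^{-2m\iota^2}$ [11].

The function $\hat f$ is monotone, submodular and computable in polynomial time. The probability that some rule without an accurate estimate matches is at most $\iota$. Consequently $\hat f(A)$ is within $3\iota$ of $f(A)$. It is also within $3\iota$ of the true expected reward from choosing among the matched rules of $A$ by $\hat q$. By item 3, passing between the two deadline distributions changes the expectation of a nondecreasing $[0,1]$-valued profile by at most $\iota$.

Run *sequence* on the estimates, with the floor $\max\{0,g-\epsilon-3\iota\}$. Let $s^*$ meet $g$. Replace each of its complete rules by the learned rule of the same size, and delete repetitions. The resulting strategy takes no longer than $s^*$, and its estimated profile is everywhere at least $Q_{s^*}-\epsilon-3\iota$. It therefore meets the lowered floor.

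By Theorem 1, the list is nonempty, and its best member $l$ has estimated value at least
$$\alpha\big(\mathbb E\,Q_{s^*}(D)-\epsilon-4\iota\big)-\mathrm{cost}(t(s^*)).$$
Its true value is smaller by at most $4\iota$. Its true quality at any time $t$ is at least $\alpha(g(t)-\epsilon-3\iota)-3\iota$. Since $8\iota<2\epsilon_q$, both claims follow.

If there are no partial rules, use Theorem 2 with $\zeta=\iota$. This costs at most a further $4\iota$ in value, and $12\iota<2\epsilon_q$. The time bounds follow from Theorems 1 and 2. ∎
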